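\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{df}{Definition}[section]
\newtheorem{rk}{Remark}[section]
\theoremstyle{plain}
\newtheorem{lm}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{exa}{Example}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[The $\phi$-Lipschitz-type condition and minimization]
{When the $\phi$-Lipschitz-type condition reduces equilibrium problems
in Banach spaces to minimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine the smooth and strictly convex Banach spaces in
which the $\phi$-Lipschitz-type condition of Jouymandi and Moradlou forces
every pseudomonotone equilibrium problem to be a minimization problem. They
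are exactly the spaces whose norm has second derivative zero almost everywhere
along every line. In such a space of dimension at least two, the everywhere
defined monotone operators satisfying the condition are, up to an additive
constant, the duality mappings with a Lipschitz gauge. The main tool is a
pointwise bound for the curl of a pseudomonotone bifunction in terms of the
Hessian of the squared norm. We give uniformly convex and uniformly smooth
examples arbitrarily close to $\ell^2$. On feasible sets with nonempty
interior, the reduction holds for a typical renorming of every separable,
uniformly convex and uniformly smooth space.
\end{abstract}
\maketitle

\section{Introduction}
Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let
$f:C\times C\to\R$ vanish on the diagonal. For a convex set $C'\subseteq C$,
the equilibrium problem of Blum and Oettli \cite{BO} asks for a point of
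\[
E(f,C')=\{x\in C':\ f(x,y)\ge0\ \text{ for all } y\in C'\}.
\]
The choice $f(x,y)=g(y)-g(x)$ gives the minimization of $g$. The reason for
studying general $f$ is that saddle point problems, games and variational
inequalities usually have no objective function.

In Hilbert spaces, the extragradient method for this problem \cite{TMN} rests
on the Lipschitz-type condition of Mastroeni \cite{Mas}. To carry the method
to arbitrary uniformly convex and uniformly smooth spaces, Jouymandi and
Moradlou \cite{JM} introduced the $\phi$-Lipschitz-type condition
\begin{equation}\label{lip}
f(x,z)\le f(x,y)+f(y,z)+c_1\phi(y,x)+c_2\phi(z,y),\qquad x,y,z\in C,
\end{equation}
where $\phi$ is the Bregman distance of $\|\cdot\|^2$. Eskandani, Raeisi and
Rassias \cite{ERR} later allowed other Bregman distances. For
$f(x,y)=\ip{Ax}{y-x}$, inequality \eqref{lip} is the relative Lipschitzness of
Cohen, Sidford and Tian \cite{CST}. They showed that it holds for Lipschitz
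operators when the Bregman function is strongly convex, and for gradients of
relatively smooth convex functions.

The first of these criteria applies to $\|\cdot\|^2$ only in $2$-uniformly
convex spaces, and the second produces only minimization problems. The
generality of \cite{JM} therefore raises the following question.
\begin{quote}
\emph{In which Banach spaces does condition \eqref{lip} admit an equilibrium
problem that is not a minimization problem?}
\end{quote}

In this paper, we answer this question for all smooth and strictly convex
spaces. Call a norm \emph{singular} if its restriction to every line has
second derivative zero almost everywhere. If the norm is singular, then for
every bifunction satisfying the assumptions (A1)--(A5) of \cite{JM} there is a
continuous pseudoconvex function $g$ such that
\begin{equation}\label{min}
E(f,C')=\arg\min_{C'}g\quad\text{for every convex set }C'\subseteq C
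\end{equation}
(Theorem \ref{main}). In this case we also find all monotone operators on $E$
that satisfy \eqref{lip} (Theorem \ref{oper}). If the norm is not singular,
then some monotone variational inequality satisfies those assumptions, while
no function $g$ at all satisfies \eqref{min} (Theorem \ref{char}). Section 5
shows that the first alternative occurs among the spaces of \cite{JM}, even
arbitrarily close to Hilbert space.

We know of no earlier treatment of this question. The closest work is the
following. Sherman's area convexity \cite{She} compares a constant skew form
with the Hessian of a smooth regularizer. Proposition \ref{curl} is a
comparison of this kind for bifunctions which may be nonsmooth and only
pseudomonotone. Vyas and Bullins \cite{VB} used integrals around triangles to
show that two particular families of saddle operators are not relatively
Lipschitz. Here we exclude all nonpotential problems at once and identify the
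spaces in which this happens. Example \ref{generic} adapts the category method
behind Zamfirescu's theorem \cite{Zam} that most convex surfaces have zero
curvature almost everywhere.

\section{Preliminaries}
Throughout, $E$ is a smooth real Banach space and $h=\frac12\|\cdot\|^2$. The
normalized duality mapping $J$ is the G\^ateaux derivative of $h$. It is
homogeneous and norm-to-weak$^*$ continuous. We put
\[
\phi(y,x)=\|y\|^2-2\ip{Jx}{y}+\|x\|^2,\qquad \Phi(x,y)=\ip{Jy-Jx}{y-x}.
\]
These functions are continuous and nonnegative, and
\begin{gather}
\phi(x,y)+\phi(y,x)=2\Phi(x,y),\label{sym}\\
2\ip{Jx-Jy}{z-y}=\phi(y,x)+\phi(z,y)-\phi(z,x).\label{three}
\end{gather}
If $E$ is strictly convex, then $\phi(y,x)>0$ for $y\neq x$.

When $x$ and $y$ are given, we write $x_t=x+t(y-x)$ and
$g'(x;y-x)=\lim_{t\downarrow0}(g(x_t)-g(x))/t$. A function $g$ is
\emph{pseudoconvex} if $g'(x;y-x)\ge0$ implies $g(y)\ge g(x)$. A bifunction
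$f$ is \emph{monotone} if $f(x,y)+f(y,x)\le0$ for all $x,y$. In $\R^d$, we
denote the Euclidean norm by $|\cdot|$ and write $H[v]=\ip{Hv}{v}$ for a
matrix $H$.

\begin{df}
The norm is \emph{singular on} a linear subspace $E_0\subseteq E$ if, for all
$u,w\in E_0$, the convex function $N(t)=\|u+tw\|$ satisfies $N''(t)=0$ for
almost every $t$. If $E_0=E$, we say that the norm is \emph{singular}.
\end{df}

The next lemma collects known results. Part (i) is Mignot's theorem
\cite{Mig}, applied to a maximal monotone extension. For (ii), see \cite{AA}.
Part (iii) is Alberti's rank-one theorem \cite{Alb}.

\begin{lm}\label{known}
Let $\Omega\subseteq\R^d$ be open and convex, let $\Omega_0\subseteq\Omega$
have full measure, and let $T:\Omega_0\to\R^d$ be monotone.
\begin{enumerate}
\item[(i)] For almost every $x$ there is a matrix $\nabla T(x)$ with
$Ty=Tx+\nabla T(x)(y-x)+o(|y-x|)$ as $y\to x$ in $\Omega_0$.
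\item[(ii)] The distributional derivative $DT$ is a locally finite measure
whose absolutely continuous part has density $\nabla T$, and
$\ip{DT\,v}{v}\ge0$ for every $v\in\R^d$.
\item[(iii)] The singular part has the form $D^sT=(a\otimes n)|D^sT|$ for some
measurable unit vector fields $a$ and $n$.
\end{enumerate}
\end{lm}

\begin{lm}\label{pot}
If, in Lemma \ref{known}, $\nabla T$ is symmetric almost everywhere, then
$T=\nabla G$ almost everywhere for a convex function $G:\Omega\to\R$.
\end{lm}
\begin{proof}
By (ii) and (iii), $|D^sT|$-almost everywhere we have
$\ip{a}{v}\ip{n}{v}\ge0$ for all rational $v$, and hence $a=n$. So $DT$ is
symmetric. By the Poincar\'e lemma, $T$ is the gradient of a distribution $G$.
The Hessian of $G$ is nonnegative, so $G$ is a convex function.
\end{proof}

\section{A Reduction to Minimization}
In this section, we construct the function $g$ in \eqref{min}. We call
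$f:C\times C\to\R$ \emph{admissible} if it satisfies the following conditions:
\begin{enumerate}
\item[(A1)] $f(x,x)=0$ for all $x\in C$;
\item[(A2)] $f$ is pseudomonotone, that is, $f(x,y)\ge0$ implies $f(y,x)\le0$;
\item[(A3)] $f$ is norm continuous;
\item[(A4)] $f(x,\cdot)$ is convex for every $x\in C$;
\item[(A5)] \eqref{lip} holds for some $c_1,c_2>0$.
\end{enumerate}
These follow from the conditions with the same labels in \cite{JM}, where weak
continuity and subdifferentiability are also required. We put $c=c_1+c_2$.

We first work on a polytope $P\subseteq C$. Identify its affine hull with
$\R^d$ and let $\Omega$ be its interior there. On $\R^d$, the function $h$ is
convex and $C^1$. For $x\in\Omega$, let $Q(x)\subseteq\R^d$ be the
subdifferential of $f(x,\cdot)|_P$ at $x$, and put
\[
p(x;v)=\max_{\xi\in Q(x)}\ip{\xi}{v}
=\lim_{\eta\downarrow0}\frac{f(x,x+\eta v)}{\eta}.
\]
The sets $Q(x)$ are nonempty, compact and convex. They are locally uniformly
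bounded, because $f$ is bounded on $P\times P$.

\begin{lm}\label{line}
Assume {\rm(A1)} and {\rm(A3)--(A5)}. For $x,y\in\Omega$ and $v=y-x$, we have
\begin{enumerate}
\item[(i)] $p(x;v)\le p(y;v)+2c\,\Phi(x,y)$,
\item[(ii)] $f(x,y)\le\int_0^1p(x_t;v)\,dt+2c\,\Phi(x,y)
\le p(y;v)+4c\,\Phi(x,y)$.
\end{enumerate}
\end{lm}
\begin{proof}
The function $j(t)=\ip{Jx_t}{v}$ is continuous and nondecreasing, and
$j(1)-j(0)=\Phi(x,y)$. By \eqref{sym},
\begin{equation}\label{seg}
\phi(x_t,x_s)\le2(t-s)(j(t)-j(s)).
\end{equation}
Let $\delta=1/n$ be small, $t_i=i\delta$ and
$s_i=f(x_{t_i},x_{t_{i+1}})/\delta$. By (A1) and (A4),
$f(x_{t_i},x_{t_{i+2}})\ge2\delta s_i$. Hence (A5) and \eqref{seg} give
\[
s_i\le s_{i+1}+2c_1\big(j(t_{i+1})-j(t_i)\big)
+2c_2\big(j(t_{i+2})-j(t_{i+1})\big).
\]
Summing, we get $s_0\le s_n+2c(j(1+\delta)-j(0))$. Letting $n\to\infty$
proves (i).

For (ii) we bisect, as in the sewing lemma \cite{FP}. Let
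$S_m=\sum_{i=0}^{n-1}f(x_{t_i},x_{t_{i+1}})$ with $n=2^m$. By (A5) and
\eqref{seg}, $S_{m-1}\le S_m+2c\,2^{-m}\Phi(x,y)$. So
$f(x,y)\le S_m+2c\,\Phi(x,y)$ for all $m$. For small $\eta\ge\delta$,
convexity gives $s_i\le f(x_{t_i},x_{t_i+\eta})/\eta$. Therefore
\[
\limsup_{m\to\infty} S_m\le\int_0^1\frac{f(x_t,x_{t+\eta})}{\eta}\,dt .
\]
Monotone convergence as $\eta\downarrow0$ proves the first inequality.
Finally, (i) for the pair $x_t,y$ gives $p(x_t;v)\le p(y;v)+2c(j(1)-j(t))$,
which proves the second.
\end{proof}

From now on, $f$ is admissible. Let $\Omega_0$ be the set of $x\in\Omega$ for
which $Q(x)$ lies in a closed ray issuing from $0$. For $x\in\Omega_0$, let
$Bx$ be the point of $Q(x)$ nearest to $0$. Observe that
\begin{equation}\label{neg}
\ip{Bx}{w}<0\quad\Longrightarrow\quad p(x;w)=\ip{Bx}{w}.
\end{equation}

\begin{lm}\label{ray}
\begin{enumerate}
\item[(i)] If $x,y\in\Omega$ and $\ip{\xi}{y-x}>0$ for some $\xi\in Q(x)$,
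then $\ip{\zeta}{y-x}>0$ for all $\zeta\in Q(y)$.
\item[(ii)] $\Omega_0$ has full measure in $\Omega$.
\item[(iii)] $B+2c\nabla h$ is monotone on $\Omega_0$.
\end{enumerate}
\end{lm}
\begin{proof}
In (i) we have $f(x,y)>0$. So $f(y,x)<0$ by (A2), and
$\ip{\zeta}{x-y}\le f(y,x)<0$.

By (i), the Borel set $Z_v=\{x:p(x;v)>0,\ p(x;-v)>0\}$ meets each line parallel
to $v$ at most once, so it is null. If $x\notin\Omega_0$, there are
$\xi,\zeta\in Q(x)$ and a rational $v$ with $\ip{\xi}{v}>0>\ip{\zeta}{v}$.
Then $x\in Z_v$, which proves (ii).

For (iii), let $x,y\in\Omega_0$ and $v=y-x$. We must show that
$\ip{Bx}{v}\le\ip{By}{v}+2c\,\Phi(x,y)$. If $\ip{Bx}{v}>0$, then
$\ip{By}{v}>0$ by (i). The claim then follows from \eqref{neg} with $w=-v$ and
Lemma \ref{line}(i) for the pair $y,x$. The case $\ip{By}{v}<0$ is symmetric.
In the remaining case, $\ip{Bx}{v}\le0\le\ip{By}{v}$.
\end{proof}

By Lemmas \ref{known} and \ref{ray}, both $\nabla h$ and $B$ are
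differentiable almost everywhere. The following estimate for the curl of $B$ is
the main step.

\begin{prop}\label{curl}
For almost every $x\in\Omega$, the matrices $L=\nabla B(x)$ and
$H=\nabla^2h(x)$ satisfy
\begin{equation}\label{curlbound}
|\ip{Le}{k}-\ip{Lk}{e}|\le8c\,\big(H[e]H[k]-\ip{He}{k}^2\big)^{1/2}
\quad\text{for all }e,k\in\R^d.
\end{equation}
\end{prop}
\begin{proof}
Almost everywhere on the set $\{B=0\}$ we have $L=0$. So fix a point of
$\Omega_0$ at which $L$ and $H$ exist and $B$ has a value $b\ne0$. Take this
point as the origin of $\R^d$.

\emph{Step 1: an expansion of $f$.} Put $\ell(x,y)=\ip{b+Lx}{y-x}$. We claim
that there are constants $\Lambda,K$ such that, for every fixed $R$ and
uniformly for $|x|,|y|\le Rr$ as $r\downarrow0$,
\begin{gather}
\phi(y,x)=H[y-x]+o(r^2),\label{exp1}\\
\ell(x,y)-o(r^2)\le f(x,y)\le
\ell(x,y)+\Lambda\,\ell(x,y)^++K|y-x|^2+o(r^2).\label{exp2}
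\end{gather}
The first relation is Taylor's formula. By continuity, it suffices to prove
the second for $x,y\in\Omega_0$. Its left half follows from
$f(x,y)\ge\ip{Bx}{y-x}$. Near the origin, $Q$ is bounded and $|B|\ge|b|/2$.
Hence $Q(y)\subseteq\{sBy:1\le s\le1+\Lambda\}$ for some $\Lambda$, and so
\[
p(y;y-x)\le\ip{By}{y-x}+\Lambda\ip{By}{y-x}^+.
\]
Since $\ip{By}{y-x}=\ell(x,y)+L[y-x]+o(r^2)$, the right half follows from
Lemma \ref{line}(ii), \eqref{sym} and \eqref{exp1}.

The constant $K$ depends on $L$. We remove it by applying (A5) along a long
strip whose long sides nearly annihilate $B$.

\emph{Step 2: the strip.} Let $\ip{b}{e}=0$ and $\beta=\ip{b}{k}<0$. Put
$\omega=\ip{Le}{k}-\ip{Lk}{e}$ and
\[
X(s,t)=r(se+tk)-\frac{r^2}{\beta}\Big(\frac{s^2}{2}L[e]+st\ip{Lk}{e}\Big)k.
\]
For bounded $s,s',t$, direct computation gives
\begin{align}
\ell(X(s,t),X(s',t))&=-\tfrac12r^2(s'-s)^2L[e]+O(r^3),\label{hor}\\
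\ell(X(s,0),X(s,1))&=r\beta+r^2s\,\omega+O(r^3).\label{ver}
\end{align}
By \eqref{exp2} and \eqref{hor},
$f(X(s,t),X(s',t))\le K'(s'-s)^2r^2+o(r^2)$, where $K'$ does not depend on
$s,s',t$. Let $|s'-s|=1$. Bisect the parameter interval $m$ times, applying
(A5) and \eqref{exp1} at each bisection. This gives
\[
\limsup_{r\downarrow0}\frac{f(X(s,t),X(s',t))}{r^2}
\le K'2^{-m}+c\,H[e]\sum_{i=1}^m2^{i-1}4^{-i}.
\]
As $m$ is arbitrary, we obtain
\begin{equation}\label{cheap}
f(X(s,t),X(s',t))\le\tfrac c2H[e]\,r^2+o(r^2)\qquad(|s'-s|=1).
\end{equation}

\emph{Step 3: comparison of the two ends.} Put $V(s)=f(X(s,0),X(s,1))$. For
$s'=s\pm1$, apply (A5) twice along the path $X(s,0)$, $X(s',0)$, $X(s',1)$,
$X(s,1)$. By \eqref{exp1} and \eqref{cheap},
\begin{align*}
\limsup_{r\downarrow0}\frac{V(s)-V(s')}{r^2}
&\le cH[e]+c_1H[e]+c_2H[k\mp e]+c_1H[k]+c_2H[e]\\
&\le4c\,(H[e]+H[k]).
\end{align*}
The quantity \eqref{ver} is negative for small $r$. So \eqref{exp2} gives
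\[
-o(r^2)\le V(s)-r\beta-r^2s\,\omega\le K|k|^2r^2+o(r^2).
\]
Comparing $V(0)$ and $V(n)$ in both directions, we find that
\[
n|\omega|\le K|k|^2+4cn\,(H[e]+H[k])
\]
for every positive integer $n$. Hence $|\omega|\le4c(H[e]+H[k])$.

Now replace $(e,k)$ by $(\tau e,\tau^{-1}(k+\sigma e))$, which leaves $\omega$
unchanged. The infimum over $\tau>0$ and $\sigma\in\R$ yields
\eqref{curlbound} for our pair. A change of basis in a plane multiplies both
sides of \eqref{curlbound} by the same factor. Thus \eqref{curlbound} holds on
every plane not contained in $b^\perp$, and by continuity for all $e,k$.
\end{proof}

\begin{rk}
So far we have used only that $h$ is convex and $C^1$ on $\Omega$. Hence
Proposition \ref{curl} also holds under the Bregman version of \eqref{lip} in
\cite{ERR}, with $\phi$ equal to twice the Bregman distance of $h$.
\end{rk}

\begin{thm}\label{main}
Let $C$ be a nonempty closed convex subset of a smooth Banach space $E$, and
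let $f$ be admissible on $C$. Assume that the norm is singular on a subspace
$E_0$ such that $C\cap E_0$ is dense in $C$. Then there is a continuous
function $g:C\to\R$ such that
\begin{enumerate}
\item[(i)] $g+c\|\cdot\|^2$ is convex, and $g'(x;y-x)\le f(x,y)$ for all
$x,y\in C$;
\item[(ii)] $g$ is pseudoconvex, and $g$ is convex if $f$ is monotone;
\item[(iii)] $E(f,C')=\arg\min_{C'}g$ for every convex set $C'\subseteq C$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $P\subseteq C\cap E_0$ be a polytope, and let $N$ be the restriction of the
norm to its affine hull. By singularity and Fubini's theorem,
$\nabla^2N[v]=0$ almost everywhere for each $v$. So almost everywhere
$\nabla^2N=0$, and $\nabla^2h=\nabla N\otimes\nabla N$ has rank at most one. By
Proposition \ref{curl}, $\nabla B$ is symmetric almost everywhere. Lemmas
\ref{pot} and \ref{ray}(iii) now give a function $g$ on $\Omega$ with
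$\nabla g=B$ almost everywhere, such that
\begin{equation}\label{p1}
G=g+2ch\ \text{ is convex}.
\end{equation}

We next prove two inequalities which survive pointwise limits. The function
\[
\mu(x,y)=\max_{0\le t\le1}|f(y,x_t)|+2c\,\Phi(x,y)
\]
is continuous on $C\times C$ and vanishes on the diagonal. We claim that, for
$x,y\in\Omega$, $v=y-x$ and $0<t<1$,
\begin{gather}
g(y)-g(x)\le\mu(x,y),\label{p2}\\
\frac{G(x_t)-G(x)}{t}\le\frac{f(x_t,y)}{1-t}+2c\ip{Jx_t}{v}.\label{p3}
\end{gather}
By Fubini's theorem and continuity, we may assume that $\nabla g(x_t)=Bx_t$ for
almost every $t$. By Lemma \ref{ray}(i), there is $\tau\in[0,1]$ such that
$\ip{Bx_t}{v}$ is nonpositive for almost all $t<\tau$ and positive for almost
all $t>\tau$. Using \eqref{neg} and then Lemma \ref{line}(ii) for the pair
$y,x_\tau$, we get
\[
g(y)-g(x)\le-\int_\tau^1p(x_t;-v)\,dt
\le-f(y,x_\tau)+2c\,\Phi(y,x_\tau)\le\mu(x,y).
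\]
For almost every $t$, the left side of \eqref{p3} is at most
$\ip{\nabla G(x_t)}{v}$, and $(1-t)\ip{Bx_t}{v}\le f(x_t,y)$. This proves
\eqref{p3} for these $t$, and by continuity for all $t$. By \eqref{p2}, $g$
extends continuously to $P$, and \eqref{p1}--\eqref{p3} hold on $P$.

Fix $a\in C\cap E_0$ and consider the compact space
$\prod_{x\in C\cap E_0}[-\mu(x,a),\mu(a,x)]$. For each polytope
$P\subseteq C\cap E_0$ containing $a$, the elements satisfying
\eqref{p1}--\eqref{p3} on $P$ form a closed set. This set is nonempty:
normalize the function above by $g(a)=0$ and extend it by zero. Finitely many
such polytopes lie in a single one, so all these sets have a common element
$g$. By \eqref{p2}, $g$ extends continuously to $C$, and
\eqref{p1}--\eqref{p3} hold on $C$. The directional derivatives of $g$ exist
in $[-\infty,\infty)$ by \eqref{p1}. Letting $t\downarrow0$ in \eqref{p3}
proves (i).

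Now fix $x,y\in C$. The function $u(t)=g(x_t)$ is continuous on $[0,1]$ and
locally Lipschitz on $(0,1)$. We claim that
\begin{equation}\label{up}
f(x,x_t)\ge0\ \text{ for all }t\in(0,1)\quad\Longrightarrow\quad g(y)\ge g(x).
\end{equation}
Indeed, (i) and (A2) give $g'(x_t;x-x_t)\le f(x_t,x)\le0$, so $u'\ge0$ almost
everywhere.

If $g'(x;y-x)\ge0$, then the hypothesis of \eqref{up} holds by (i). So $g$ is
pseudoconvex. If $f$ is monotone and $u$ is differentiable at $s<t$, then
\[
(t-s)(u'(s)-u'(t))\le f(x_s,x_t)+f(x_t,x_s)\le0.
\]
So $u$ is convex, and (ii) is proved. Finally, a point of $E(f,C')$ minimizes
$g$ on $C'$ by \eqref{up}. Conversely, a minimizer $x$ satisfies
$0\le g'(x;y-x)\le f(x,y)$ for all $y\in C'$.
\end{proof}

\section{A Characterization of Singular Norms}
In this section, we study variational inequalities and use them to prove the
converse of Theorem \ref{main}. For $A:E\to E^*$ and $f(x,y)=\ip{Ax}{y-x}$,
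condition \eqref{lip} on $C=E$ reads
\begin{equation}\label{rel}
\ip{Ax-Ay}{z-y}\le c_1\phi(y,x)+c_2\phi(z,y),\qquad x,y,z\in E.
\end{equation}
By \eqref{three}, $J$ satisfies \eqref{rel}.

\begin{lm}\label{flat}
Let $A:E\to E^*$ satisfy \eqref{rel}. Then $A$ is norm-to-weak$^*$ continuous.
Moreover, if $u\ne0$ and $\|u+\delta e\|=\|u\|+o(\delta^2)$ as $\delta\to0$,
then $\ip{Au-A0}{e}=0$.
\end{lm}
\begin{proof}
Taking $z=y\pm\delta w$ with $\delta>0$, we get
\[
\limsup_{x\to y}|\ip{Ax-Ay}{w}|\le c_2\max_\pm\phi(y\pm\delta w,y)/\delta.
\]
The right side tends to $0$ with $\delta$, which proves the first assertion.

For the second, fix $t>0$. We have $\ip{Ju}{e}=0$, and so
$\phi(tu+\delta e,tu)=o(\delta^2)$. Put $x=su$, $y=tu$ and
$z=y\pm M|s-t|e$ in \eqref{rel}, where $M>0$. As $s\to t$, we obtain
\[
M|s-t|\,|\ip{A(su)-A(tu)}{e}|\le c_1\|u\|^2(s-t)^2+o((s-t)^2).
\]
Since $M$ is arbitrary, the continuous function $t\mapsto\ip{A(tu)}{e}$ has
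derivative zero at every $t>0$. So it is constant on $[0,\infty)$.
\end{proof}

For $\theta:[0,\infty)\to\R$ with $\theta(0)=0$, put
$J_\theta x=\theta(\|x\|)Jx/\|x\|$ and $J_\theta0=0$. When $\theta$ is
nondecreasing, we call $J_\theta$ the duality mapping with gauge $\theta$.

\begin{thm}\label{oper}
Let $E$ be a smooth Banach space of dimension at least two whose norm is
singular on a dense subspace $E_0$. If $A:E\to E^*$ satisfies \eqref{rel},
then $A=A0+J_\theta$ for a Lipschitz function $\theta$ with $\theta(0)=0$. The
monotone operators satisfying \eqref{rel} are exactly the operators of this
form with $\theta$ nondecreasing.
\end{thm}
\begin{proof}
We may assume that $A0=0$. Let $u,w\in E_0$ be linearly independent, and put
$u_t=u+tw$ and $N(t)=\|u_t\|$. Take $t$ with $N''(t)=0$, and put
\[
a=\frac{N'(t)}{N(t)}=\frac{\ip{Ju_t}{w}}{\|u_t\|^2},\qquad e=w-au_t.
\]
Then
\[
\|u_t+\delta e\|=(1-a\delta)\,N\Big(t+\frac{\delta}{1-a\delta}\Big)
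=N(t)+o(\delta^2).
\]
By Lemma \ref{flat}, $\ip{Au_t}{w}=a\ip{Au_t}{u_t}$. Letting $t\to0$ through
such values, we get $\ip{Au}{w}=\ip{Au}{u}\ip{Ju}{w}/\|u\|^2$. Since $E_0$ is
dense, $Au$ is a multiple of $Ju$ for every $u\in E_0\setminus\{0\}$.

Let $X\subseteq E_0$ be a two-dimensional subspace. By Lemma \ref{line}(i),
which does not require (A2), the bifunction $\ip{Ax+2cJx}{y-x}$ is monotone on
$X$. It is therefore admissible. Theorem \ref{main} gives a convex function
$g$ on $X$ with $g'(x;v)\le\ip{Ax+2cJx}{v}$ for all $x,v\in X$. Equality
holds, because the left side is sublinear in $v$. Thus $g-2ch$ is a $C^1$
function on $X$ with derivative $Ax|_X$.

This derivative annihilates the tangents to the circles $\{\|x\|=r\}$ of $X$.
So $g-2ch$ depends only on $\|x\|$, and so does its radial derivative
$\ip{Ax}{x}/\|x\|$. Any two points of $E_0$ lie in such a subspace $X$. Hence
$A=J_\theta$ on $E_0$, where $\theta(t)=\ip{A(tu)}{u}$ for any unit vector
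$u\in E_0$. Taking $x=su$, $y=tu$ and $z=(t\pm|s-t|)u$ in \eqref{rel} gives
$|\theta(s)-\theta(t)|\le c|s-t|$. By Lemma \ref{flat}, $A=J_\theta$ on $E$.

If $A$ is monotone, then $\theta$ is clearly nondecreasing. Conversely, let
$\theta$ be nondecreasing and $K$-Lipschitz with $\theta(0)=0$, and put
$g(x)=\int_0^{\|x\|}\theta$. Then $g'=J_\theta$, and both $g$ and $Kh-g$ are
convex. So $J_\theta$ is monotone, and
$D(y,x)=g(y)-g(x)-\ip{J_\theta x}{y-x}$ satisfies $0\le D\le\frac K2\phi$.
Now \eqref{rel} follows from the identity
$\ip{J_\theta x-J_\theta y}{z-y}=D(y,x)+D(z,y)-D(z,x)$.
\end{proof}

For the converse, we use the rays along which the norm has positive curvature.
These may form a nowhere dense set, so we need an estimate for segments that
merely meet them.

\begin{lm}\label{cone}
Let $E$ be smooth and strictly convex, with a norm that is not singular. Then
there are a two-dimensional subspace $X\cong\R^2$, a compact set
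$Z\subseteq\R$ of positive measure and a constant $K$ with the following
property. If $x,y,z\in X$ and the segment $[x,y]$ meets the cone
$\Gamma=\{s(1,t):s\ge0,\ t\in Z\}$, then
\[
(|x-y|+|y-z|)^2\le K\big(\phi(y,x)+\phi(z,y)\big).
\]
Moreover, the duality mapping $J$ of $X$ is differentiable at every point of
$\Gamma\setminus\{0\}$.
\end{lm}
\begin{proof}
Choose $u,w$ such that $N(t)=\|u+tw\|$ has $N''>0$ on a set of positive
measure. They are linearly independent, and we use them as a basis of $X$. For
$x_1>0$ we have $\|(x_1,x_2)\|=x_1N(x_2/x_1)$. If $N''(t)$ exists and is
positive, then $J$ is differentiable at $q=(1,t)$, and its derivative $H_q$
satisfies
\[
H_q[v]=\frac{\ip{Jq}{v}^2}{\|q\|^2}+N(t)N''(t)(v_2-tv_1)^2>0\qquad(v\ne0).
\]
By Egorov's theorem, there are $\lambda>0$ and a compact set $Z$ of positive
measure on which $H_q\ge\lambda I$ and the differentiability is uniform. By
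the homogeneity of $J$, there is then $R>0$ such that
\[
|J(q+v)-Jq-H_qv|\le\lambda/16\qquad(q\in\Gamma,\ |q|\ge R,\ |v|\le1).
\]

By homogeneity again, we may assume that $|x-y|+|y-z|=1$. Let
$q\in[x,y]\cap\Gamma$. If $|q|\ge R$, then
\[
\phi(y,x)=2\int_0^1\ip{Jx_t-Jx}{y-x}\,dt
\ge\lambda|y-x|^2-\tfrac\lambda4|y-x|,
\]
and similarly for $\phi(z,y)$. So the sum is at least $\lambda/4$. If
$|q|\le R$, the triple $(x,y,z)$ lies in a fixed compact set on which the sum
is continuous and, by strict convexity, positive.
\end{proof}

\begin{thm}\label{char}
For a smooth and strictly convex Banach space $E$, the following are
equivalent:
\begin{enumerate}
\item[(i)] the norm of $E$ is singular;
\item[(ii)] for every nonempty closed convex set $C\subseteq E$ and every
admissible bifunction $f$ on $C$, some function $g:C\to\R$ satisfies
\eqref{min};
\item[(iii)] for every closed subspace $X$ of dimension at least two, every
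monotone operator $A:X\to X^*$ satisfying \eqref{rel} on $X$ has the form
$A0+J_\theta$.
\end{enumerate}
\end{thm}
\begin{proof}
By Theorems \ref{main} and \ref{oper}, (i) implies (ii) and (iii). Suppose
that (i) fails, and take $X$, $Z$ and $\Gamma$ from Lemma \ref{cone}. Split
$Z$ into two sets $Z_1,Z_2$ of equal measure. The function
\[
\psi(t)=\int_{-\infty}^t(1_{Z_1}-1_{Z_2})
\]
is Lipschitz, compactly supported and locally constant outside $Z$. Define
$\alpha(x_1,x_2)=\psi(x_2/x_1)$ for $x_1>0$, and $\alpha=0$ otherwise. Then
$\alpha$ is homogeneous of degree zero and Lipschitz on the Euclidean unit
circle. Hence $|\alpha(x)-\alpha(y)|\,|y|\le K_1|x-y|$ for some $K_1$. Also,
$\alpha(x)=\alpha(y)$ unless $[x,y]$ meets $\Gamma$. So Lemma \ref{cone} gives
a constant $K_2$ such that
\begin{equation}\label{pert}
|(\alpha(x)-\alpha(y))\ip{Jy}{z-y}|\le K_2\big(\phi(y,x)+\phi(z,y)\big),
\qquad x,y,z\in X.
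\end{equation}

Put $Ax=(1+\varepsilon\alpha(x))Jx$ with $\varepsilon>0$ small. This operator
is continuous, and
\[
Ax-Ay=(1+\varepsilon\alpha(x))(Jx-Jy)+\varepsilon(\alpha(x)-\alpha(y))Jy.
\]
By \eqref{three} and \eqref{pert}, $A$ satisfies \eqref{rel}. By \eqref{sym}
and \eqref{pert} with $z=x$,
\begin{equation}\label{strong}
\ip{Ax-Ay}{x-y}\ge\tfrac12\Phi(x,y).
\end{equation}
Since $\alpha$ is not constant on the unit circle, (iii) fails.

Next choose $q=(1,t)$ with $t\in Z$ and $\psi'(t)=1$. The derivative
$L=\nabla A(q)$ is given by
\[
Lv=(1+\varepsilon\alpha(q))H_qv+\varepsilon\ip{\nabla\alpha(q)}{v}Jq.
\]
It is not symmetric, because $\nabla\alpha(q)\ne0$ annihilates $q$ and $Jq$
does not. Its symmetric part is positive definite by \eqref{strong}. So, in
suitable linear coordinates, $\ip{Lv}{d}=v\cdot d+\omega\det(v,d)$ with
$\omega>0$.

Let $v_0,v_1,\dots,v_n=v_0$ be the vertices, in counterclockwise order, of a
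regular polygon inscribed in the unit circle of these coordinates. Put
$d_i=v_{i+1}-v_i$. For large $n$ and all $v\in[v_i,v_{i+1}]$,
\[
\ip{Lv}{d_i}\ge|d_i|\big(\omega\cos\tfrac\pi n-\sin\tfrac\pi n\big)>0.
\]
Put $q_i=q+rv_i$. For small $r>0$, it follows that $\ip{Ax-Aq}{d_i}>0$ for all
$i$ and all $x\in[q_i,q_{i+1}]$. The bifunction $f(x,y)=\ip{Ax-Aq}{y-x}$ is
monotone and admissible on $C=X$, and $E(f,[q_i,q_{i+1}])=\{q_i\}$ for every
$i$. A function $g$ satisfying \eqref{min} would have
\[
g(q_0)<g(q_1)<\dots<g(q_n)=g(q_0).
\]
So (ii) fails.
\end{proof}

\begin{rk}
The last bifunction is continuous on a plane and affine in $y$. Hence Theorem
\ref{char} remains true if admissibility is replaced by the exact assumptions
(A1)--(A5) of \cite{JM}. It also remains true if (ii) is required only for
monotone $f$.
\end{rk}

\section{Examples}
We now show that singular norms occur among the spaces considered in
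\cite{JM}.

\begin{exa}\label{orlicz}
For every $a>1$, there is a singular, uniformly convex and uniformly smooth
norm on $\ell^2$ with $a^{-1/2}\|x\|_2\le\|x\|\le a^{1/2}\|x\|_2$.
\end{exa}
\begin{proof}
Let $m$ be an increasing homeomorphism of $[1,a]$ with $m'=0$ almost
everywhere, for instance a rescaling of Minkowski's question mark function.
Extend it to an odd function on $\R$ with $m(at)=a\,m(t)$. Then
$t/a\le m(t)\le at$ for $t\ge0$. Put
\[
M(t)=2\int_0^tm,\qquad I(x)=\sum_iM(x_i),
\]
and let $\|\cdot\|$ be the Orlicz norm with unit ball $\{I\le1\}$. The stated
bounds follow from $t^2/a\le M(t)\le at^2$.

For each $\varepsilon>0$ there is $K$ such that, for all real $s,t$,
\begin{align*}
|m(s)-m(t)|&\le\varepsilon(|s|+|t|)+K|s-t|,\\
(s-t)^2&\le\varepsilon(s^2+t^2)+K\big(M(s)+M(t)-2M(\tfrac{s+t}2)\big).
\end{align*}
Indeed, by scaling it suffices to consider the compact set
$1\le s^2+t^2\le a^2$. There the first term on the right suffices near the
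diagonal, and the second suffices elsewhere.

By the first inequality, $\nabla I(x)=(2m(x_i))_i$ is uniformly continuous on
bounded sets. On the unit sphere we have $\ip{\nabla I(x)}{x}\ge I(x)=1$. By
the implicit function theorem, the norm has the Fr\'echet derivative
$\nabla I(x)/\ip{\nabla I(x)}{x}$ there. This derivative is uniformly
continuous, so the norm is uniformly smooth. By the second inequality, unit
vectors $x,y$ satisfy
\[
\|x-y\|_2^2\le2a\varepsilon+2K\big(1-I(\tfrac{x+y}2)\big).
\]
Since $I$ is Lipschitz on the unit ball, $1-I(z)=O(1-\|z\|)$ there. So the norm
is uniformly convex.

To prove singularity, it suffices to consider linearly independent $u,w$. Put
$N(t)=\|u+tw\|$ and $\gamma(t)=(u+tw)/N(t)$. Then $\gamma$ is a regular $C^1$
arc of a strictly convex unit circle. So each coordinate $\gamma_i$ either
vanishes identically or has at most two critical points. Away from these points
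it is a local $C^1$ diffeomorphism. Hence $(m\circ\gamma_i)'=0$ almost
everywhere. Also, $1/N(t)$ and $t/N(t)$ are bounded, and $\gamma_i$ has at most
three intervals of monotonicity. So the supremum norm and the total variation
of $m\circ\gamma_i$ are $O(|u_i|+|w_i|)$, uniformly in $i$. Therefore the
series
\[
U=\sum_iu_i\,(m\circ\gamma_i),\qquad W=\sum_iw_i\,(m\circ\gamma_i)
\]
converge uniformly and in variation, and $U'=W'=0$ almost everywhere. The
formula for the derivative of the norm gives $N'=NW/(U+tW)$, where $U+tW>0$.
Thus, almost everywhere,
\[
N''=\frac{N'W}{U+tW}-\frac{NW^2}{(U+tW)^2}=0.\qedhere
\]
\end{proof}

\begin{rk}
In a Hilbert space, every Lipschitz operator satisfies \eqref{rel}. For the
norm of Example \ref{orlicz}, no nonzero linear operator does, whatever
$c_1,c_2$ are and however close $a$ is to $1$. Indeed, by Theorem \ref{oper}
such an operator would be a multiple of $J$, and $J$ is linear only for a
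Hilbert norm.
\end{rk}

The set $\mathcal N$ of equivalent norms on $E$, with the topology of uniform
convergence on the unit ball, is a Baire space.

\begin{exa}\label{generic}
Let $E$ be separable, uniformly convex and uniformly smooth, with
$\dim E\ge2$. The norms which are uniformly convex, uniformly smooth and
singular on a dense subspace form a residual subset of $\mathcal N$. For each
of them, Theorem \ref{oper} applies, and Theorem \ref{main} applies to every
$C$ with nonempty interior.
\end{exa}
\begin{proof}
If a space has an equivalent uniformly convex norm, then such norms are
residual \cite{FZZ}. Since $E$ is reflexive, passing to dual norms is a
homeomorphism of $\mathcal N$ onto the set of equivalent norms on $E^*$. So the
uniformly smooth norms are residual as well.

Let $E_1\subseteq E_2\subseteq\cdots$ be finite-dimensional subspaces with
dense union $E_0$. For $N\in\mathcal N$, put
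\[
S_{j,n}(N)=\sup_{u,w}\ \sum_{i=1}^n
\Big(N(u+\tfrac{i-1}nw)-2N(u+\tfrac inw)+N(u+\tfrac{i+1}nw)\Big)^{1/2},
\]
where $u,w$ range over the original unit ball of $E_j$. This is a continuous
function of $N$. If $N$ is polyhedral on $E_j$, then a bounded number of terms
are nonzero, and each is $O(n^{-1/2})$. So $S_{j,n}(N)\to0$ as $n\to\infty$.

Such norms are dense. Indeed, given $N$ and $0<\varepsilon<1$, choose finitely
many functionals $\xi_l$ on $E$ with $|\xi_l|\le N$ and
$\max_l|\xi_l|\ge(1-\varepsilon)N$ on $E_j$. Then take the norm
$\max\{(1-\varepsilon)N,\max_l|\xi_l|\}$.

Hence the open sets $\bigcup_{n\ge k}\{S_{j,n}<1/k\}$ are dense. A norm $N$ in
all of them satisfies $\liminf_nS_{j,n}(N)=0$ for every $j$. Let $u,w$ lie in
the unit ball of $E_j$, and put $\nu(t)=N(u+tw)$. By Taylor's formula, $n$
times the term with $i=\lceil nt\rceil$ tends to $\nu''(t)^{1/2}$ for almost
every $t\in(0,1)$. Fatou's lemma gives $\int_0^1(\nu'')^{1/2}=0$. By
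homogeneity, $N$ is singular on $E_0$. Finally, $C\cap E_0$ is dense in every
convex set $C$ with nonempty interior.
\end{proof}

The $L^p$ norms with $1<p<\infty$ are not singular in dimension two or more.
However, for $p>2$ their flat directions already restrict \eqref{rel}
severely.

\begin{exa}
Let $E=L^p(\mu)$, where $2<p<\infty$, $\mu$ is $\sigma$-finite and
$\dim E\ge2$. If $A:E\to E^*$ satisfies \eqref{rel}, then $Au=A0$ almost
everywhere on the set $\{u=0\}$, for every $u\in E$. If $A$ is also affine,
then it is constant.
\end{exa}
\begin{proof}
If $u\ne0$ and $e$ have disjoint supports, then
$\|u+\delta e\|=\|u\|+O(|\delta|^p)$. So the first assertion follows from Lemma
\ref{flat}. For the second, we may assume that $A$ is linear. Write
$E=X_1\oplus X_2$, where $X_1,X_2$ are nonzero and supported on complementary
sets. By the first assertion, $\ip{Ae}{e'}=0$ when $e,e'$ lie in different
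summands. If they lie in the same summand, take $u\ne0$ in the other one. For
$\delta>0$, \eqref{rel} gives
\[
\pm\delta^2\ip{Ae}{e'}\le c_1\phi(u,u+\delta e)+c_2\phi(u\pm\delta e',u)
=O(\delta^p).
\]
Hence $A=0$.
\end{proof}

\end{document}
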